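\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf Compactness and Sharp Radius Estimates for $k$-Center Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} The solution set of the Euclidean $2$-center problem is known to be compact, because two balls cover a finite set with a smaller radius than one ball does. In this paper, we determine how much the radius must decrease when $k$ balls are used. Our main theorem gives the least relative decrease over all sets of at most $m$ points in $\R^d$, up to absolute constants, for all $m>k\geq3$ and all $d$. For fixed $k$ and $k\le d\le m$, it has order $d^{-1}(d/m)^{2/(k-1)}$. Two balls multiply the radius by at most $\cos(\pi/(2m))$, with equality only for regular polygons with an odd number of vertices. For every smooth Minkowski gauge, we also describe all possible sets of indices $k$ for which the solution set is compact.}

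\section{Introduction and Preliminaries}

Let $A=\{a_1,\ldots,a_m\}\subset\R^d$ be a set of $m\geq2$ demand points. Let $F\subset\R^d$ be a compact convex set containing the origin in its interior, and let $\rho_F(x)=\inf\{t\geq0\mid x\in tF\}$ be its Minkowski gauge. With $I=\{1,\ldots,m\}$ and $J=\{1,\ldots,k\}$, the \emph{$k$-center problem} reads
\begin{equation}\label{problem}
\min\Big\{f_k^F(x)=\max_{i\in I}\min_{\ell\in J}\rho_F(x_\ell-a_i)\;\Big|\;x=(x_1,\ldots,x_k)\in\R^{dk}\Big\}.
\end{equation}
We write $v_k^F=v_k^F(A)$ for its optimal value, $S_k^F$ for its solution set, and $S^F_{k,\varepsilon}=\{x\mid f_k^F(x)\le v_k^F+\varepsilon\}$ for the set of its $\varepsilon$-solutions, where $\varepsilon\geq0$. The superscript is dropped when $F$ is the Euclidean unit ball $\B$. Note that $v_k^F=0$ exactly when $k\geq m$.

Long, Nam, Sharkansky and Yen~\cite{LNSY} showed that $S_k^F$ is nonempty and that $S_1^F$ is compact. For $2\le k<m$, they proved that $S_k^F$ is compact if and only if $v_k^F<v_{k-1}^F$. They verified this inequality for $k=2$ when $d=1$ or $F=\B$ \cite[Theorems~2.7, 2.8 and~2.12]{LNSY}, and showed that it can fail for $k=3$. Recently, Long~\cite[Theorem~2.7]{Long} extended the criterion to constrained problems and to approximate solutions. For problem~\eqref{problem} with $k\geq2$, his result says that
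\begin{equation}\label{criterion}
S^F_{k,\varepsilon}\ \text{is compact}\quad\Longleftrightarrow\quad\varepsilon<v_{k-1}^F-v_k^F.
\end{equation}
Indeed, below this threshold every center must serve a demand point, while from the threshold on one center can be placed anywhere.

These results do not say how large the thresholds are. The decrease $v_1-v_2$ produced in~\cite[Theorem~2.12]{LNSY} depends on a generic hyperplane and comes with no uniform bound. For $k\geq3$, a single threshold can vanish, so we study the sum $v_1^F-v_k^F$ of the thresholds for $2,\ldots,k$ centers. Put
\[
\delta^F(m,k,d)=\inf\Big\{1-\frac{v_k^F(A)}{v_1^F(A)}\;\Big|\;A\subset\R^d,\ 2\le|A|\le m\Big\}.
\]
Our main result, Theorem~\ref{main}, states that for all $m>k\geq3$ and $d\geq1$, up to absolute constants,
\begin{equation}\label{formula}
\delta(m,k,d)\asymp\min\bigg\{1,\ \frac km+\frac{N^{-2/(k-1)}}{d}\log\Big(2+\frac{k}{\log N}\Big)+\frac1d\log_+\frac kd\bigg\},
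\end{equation}
where $N=2+m/d$. The case $k=2$ is different: $\delta(m,2,d)\geq1-\cos\frac{\pi}{2m}$, with equality for odd $m$ and $d\geq2$. Thus, for $d\geq3$, the guaranteed decrease has order $m^{-2}$ with two centers and order $m^{-1}$ with three.

The closest earlier estimates concern coverings of the whole sphere by $k$ caps, which corresponds to $m=\infty$. There only the last term of~\eqref{formula} remains, and its order is known; see B\'ar\'any and F\"uredi~\cite{BF}, B\"or\"oczky and Wintsche~\cite{BW}, and Tikhomirov~\cite{Tikh}. Our inequality for $k=2$ is a short consequence of the zone theorem of Jiang and Polyanskii~\cite{JP}, and the lower bound of order $k/m$ follows from Ball's complex plank theorem~\cite{Ball}. The main work lies in the middle term of~\eqref{formula}, which we obtain by minimizing a Newtonian energy over matrices, and in the construction of sets for which the sum of the three terms cannot be improved.

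Section~2 treats the compactness of $S_k^F$ for smooth gauges and the sharp inequality for two centers. Section~3 contains the proof of~\eqref{formula} and its extension to positively curved gauges. Section~4 lists what remains open.

In what follows, $\|\cdot\|$ is the Euclidean norm, $\B[x,r]$ is the closed ball with center $x$ and radius $r$, and $\mathbb S^{d-1}$ is the unit sphere. Logarithms are natural unless a base is shown, and $\log_+t=\max\{0,\log t\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. We write $X\asymp Y$ if $cY\le X\le CY$.

\section{Compactness of Global Optimal Solution Sets}

This section is devoted to two refinements of the compactness of $S_2$. We call $F$ \emph{smooth} if $\rho_F$ is differentiable away from the origin. This holds for $F=\B$, and for every $F$ when $d=1$. By~\eqref{criterion}, the set
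\[
\mathcal K^F(A)=\{k\in\{1,\ldots,m\}\mid S_k^F\ \text{is compact}\}
\]
consists of $1$ and the indices $k$ with $v_k^F<v^F_{k-1}$. In particular, it contains $m$. The next theorem contains~\cite[Theorems~2.8 and~2.12]{LNSY}, and its first step adapts the splitting argument of the latter.

\begin{theorem}\label{patterns}
Let $F$ be smooth, and let $1=k_0<k_1<\cdots<k_s=m$ be integers. The following are equivalent:
\begin{enumerate}
\item $\mathcal K^F(A)=\{k_0,\ldots,k_s\}$ for some set $A\subset\R^d$ of $m$ points.
\item $k_{j+1}\le2k_j$ for $j=0,\ldots,s-1$.
\end{enumerate}
In particular, $S_2^F$ is compact for every $A$.
\end{theorem}

\begin{proof}
(a) $\Longrightarrow$ (b). Let $B$ be a finite set with $r=v_1^F(B)>0$, and let $x$ be an optimal center for it. If $a\in B$ and $\rho_F(x-a)=r$, then $\la\nabla\rho_F(x-a),x-a\ra=r$, so this gradient is nonzero. Choose $w$ orthogonal to none of these gradients. For small $t>0$, we have
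\[
\min\{\rho_F(x+tw-a),\rho_F(x-tw-a)\}<r\quad\text{for all }a\in B.
\]
Hence $v_2^F(B)<v_1^F(B)$. Applying this to the clusters of an optimal system of $k<m$ centers gives $v_{2k}^F(A)<v_k^F(A)$. Since $v_k^F(A)$ is constant for $k_j\le k<k_{j+1}$, (b) follows.

(b) $\Longrightarrow$ (a). By (b), there is a rooted tree with $k_j$ nodes at level $j$, for $j=0,\ldots,s$, in which every node of level $j<s$ has one or two children. To a node $\nu$ of level $j$ we attach a set $P_\nu$ with $0\in P_\nu\subset[0,4^{-j}]$. For a leaf, put $P_\nu=\{0\}$. If $\nu$ has one child $\nu'$, put $P_\nu=P_{\nu'}$. If it has two children $\nu',\nu''$, put $P_\nu=P_{\nu'}\cup(4^{-j}-P_{\nu''})$. In the last case, $P_\nu$ contains $0$ and $4^{-j}$, and its two parts are at distance at least $4^{-j}/2$.

The set $P$ attached to the root has $m$ points. For each $j<s$, it is the union of isometric copies of the $k_j$ sets of level $j$, and these copies are at mutual distances at least $2\cdot4^{-j}$. So $P$ is covered by $k_j$ intervals of length $4^{-j}$, and it contains $k_{j+1}$ points at mutual distances at least $4^{-j}$.

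Choose $b\in\R^d$ with $v_1^F(\{0,b\})=1$. By convexity and homogeneity, $v_1^F(\{tb\mid t\in Q\})=\operatorname{diam}Q$ for every nonempty finite $Q\subset\R$. Thus $A=\{tb\mid t\in P\}$ satisfies $v_k^F(A)=4^{-j}$ for $k_j\le k<k_{j+1}$, which gives (a).
\end{proof}

We now turn to the Euclidean problem. The following lemma relates balls to spherical caps.

\begin{lemma}\label{caps}
Let $a\in\mathbb S^{d-1}$.
\begin{enumerate}
\item If $u\in\B$, $0\le h\le1/\sqrt2$ and $\la a,u\ra\geq h$, then $[0,a]\subset\B[hu,\sqrt{1-h^2}]$.
\item If $a\in\B[x,r]$ with $r<1$, then $x\neq0$ and $\la a,x/\|x\|\ra\geq\sqrt{1-r^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), both $\|a-hu\|^2$ and $\|hu\|^2$ are at most $1-h^2$. In (b), $x\neq0$ is clear, and $2\la a,x\ra\geq1-r^2+\|x\|^2\geq2\|x\|\sqrt{1-r^2}$.
\end{proof}

We use the following case of~\cite[Theorem~1]{JP}. \emph{Let $d\geq2$, $b_1,\ldots,b_m\in\mathbb S^{d-1}$ and $0\le\beta\le\pi/2$. If the zones $\{u\mid|\la b_i,u\ra|\le\sin\beta\}$ cover $\mathbb S^{d-1}$, then $\beta\geq\frac\pi{2m}$. If equality holds, then the vectors $\pm b_i$ are the vertices of a planar regular $2m$-gon.}

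\begin{theorem}\label{two}
For every set $A\subset\R^d$ of $m\geq2$ points,
\begin{equation}\label{cos}
v_2(A)\le v_1(A)\cos\frac{\pi}{2m}.
\end{equation}
Equality holds if and only if $m$ is odd and $A$ is the vertex set of a planar regular $m$-gon. Consequently, $S_{2,\varepsilon}$ is compact whenever $\varepsilon<(1-\cos\frac\pi{2m})v_1(A)$, and this range is best possible for odd $m$ and $d\geq2$.
\end{theorem}

\begin{proof}
If $m=2$ or $d=1$, then $v_2\le v_1/2$ and~\eqref{cos} is strict. Let $m\geq3$, $d\geq2$ and $\alpha=\frac\pi{2m}$. We may assume that $A\subset\B$ and $v_1=1$. Write $a_i=t_ib_i$ with $t_i\in[0,1]$ and $\|b_i\|=1$. By the zone theorem,
\[
h:=\max_{\|u\|=1}\min_{i\in I}|\la b_i,u\ra|\geq\sin\alpha.
\]
For a maximizer $u$, Lemma~\ref{caps}(a) shows that the balls $\B[\pm u\sin\alpha,\cos\alpha]$ cover $A$. This proves~\eqref{cos}.

Suppose that equality holds. By the same lemma, no unit vectors $u_1,u_2$ satisfy
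\begin{equation}\label{better}
\max\{\la b_i,u_1\ra,\la b_i,u_2\ra\}>\sin\alpha\quad\text{for all }i\in I.
\end{equation}
Hence $h=\sin\alpha$, and the vectors $\pm b_i$ form a regular $2m$-gon. Suppose that two of the $b_i$ are adjacent vertices, say with polar angles $\pm\alpha$. Then the angles $\pm(\pi-\alpha)$ are not occupied, so all $b_i$ lie on the two arcs $\pm[\alpha,\pi-3\alpha]$. The midpoints of these arcs satisfy~\eqref{better}, because $\sin2\alpha>\sin\alpha$. This contradiction shows that the $b_i$ occupy every second vertex. They form a regular $m$-gon without antipodal vertices, so $m$ is odd.

Suppose next that some $t_i<1$, say $t_1<1$. The polygon is covered by the two arcs of length $\pi-2\alpha$ that start at $b_1$. Let $u$ be the midpoint of either arc. The ball $\B[u\sin\alpha,\cos\alpha]$ contains the arc, and its interior contains the origin and all points of the arc except the two ends. So at most one of the corresponding points $a_i$ lies on its boundary, and a small shift of the center lets us reduce the radius. This gives $v_2<\cos\alpha$, a contradiction. Thus $A=\{b_1,\ldots,b_m\}$.

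Conversely, let $A$ be the vertex set of a regular $m$-gon of circumradius $1$, with $m$ odd. The pairs of vertices at distance $2\cos\alpha$ form a cycle of odd length $m$. In any covering by two balls, one such pair lies in a single ball, so $v_2\geq\cos\alpha$. The last assertion follows from~\eqref{criterion}.
\end{proof}

The inequality $v_{2k}<v_k$ now has a quantitative form.

\begin{corollary}
If $m\geq2k$, then $v_{2k}(A)\le v_k(A)\cos\frac{\pi}{2(m-2k+2)}$. For odd $m$ and $d\geq2$, equality holds for some set $A$ of $m$ points.
\end{corollary}

\begin{proof}
Put $n=m-2k+2$. Split $A$ into $k$ nonempty clusters of radius at most $v_k(A)$, and let $s$ of them be singletons. The sizes $m_j$ of the others satisfy $\sum_j(m_j-2)=n-2+s$. Remove $s$ points in total from these clusters, leaving at least two in each. Each then has at most $n$ points. Place $2s$ centers at the singletons and the removed points, and apply Theorem~\ref{two} to the remaining $k-s$ clusters.

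For equality, take a regular $n$-gon of circumradius $1$ and $k-1$ pairs of points at distance $2$, with the $k$ groups far apart. Then $v_k\le1$, while a covering by balls of radius less than $\cos\frac\pi{2n}$ needs at least $3+2(k-1)$ balls.
\end{proof}

\section{Optimal Values for Three or More Centers}

In this section we prove~\eqref{formula}. Throughout, $k\geq3$, $N=2+m/d$, and
\[
\Theta_1=\frac km,\qquad
\Theta_2=\frac{N^{-2/(k-1)}}{d}\log\Big(2+\frac k{\log N}\Big),\qquad
\Theta_3=\frac1d\log_+\frac kd.
\]

\begin{definition}
Vectors $u_1,\ldots,u_k\in\B$ \emph{serve} a unit vector $a$ \emph{with margin} $h$ if $\max_{\ell}\la a,u_\ell\ra\geq h$. The best margin that can be guaranteed for $m$ unit vectors is
\[
\eta=\eta(m,k,d)=\min_{a_1,\ldots,a_m\in\mathbb S^{d-1}}\ \max_{u_1,\ldots,u_k\in\B}\ \min_{i\in I}\ \max_{\ell\in J}\ \la a_i,u_\ell\ra\in[0,1].
\]
\end{definition}

Repetitions are allowed, so $\eta$ is nonincreasing in $m$ and nondecreasing in $k$.

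\begin{lemma}\label{reduction}
We have $\frac12\min\{\eta^2,\frac12\}\le\delta(m,k,d)\le\eta^2$. In particular, $\delta(m,k,d)\asymp\eta^2$.
\end{lemma}

\begin{proof}
Let $A\subset\B$, $|A|\le m$ and $v_1(A)=1$. Each point of $A$ lies on a segment $[0,a]$ with $\|a\|=1$. Lemma~\ref{caps}(a) with $h^2=\min\{\eta^2,\frac12\}$ gives $v_k(A)\le\sqrt{1-h^2}\le1-h^2/2$.

For the upper bound we may assume $\eta<1$. Let $A$ consist of unit vectors attaining the minimum that defines $\eta$. Then $v_1(A)\le1$, and Lemma~\ref{caps}(b) gives $v_k(A)\geq\sqrt{1-\eta^2}\geq1-\eta^2>0$. In particular, $|A|\geq2$, and the bound follows.
\end{proof}

We first bound $\eta$ from below. The complex plank theorem~\cite{Ball} states that \emph{for unit vectors $a_1,\ldots,a_m\in\mathbb C^d$ there is a unit vector $z\in\mathbb C^d$ with $|\la z,a_i\ra|\geq m^{-1/2}$ for all $i$.} It yields part (a) below. Part (b) is known (see~\cite{BF,BW,Tikh}), and we include the short constructions.

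\begin{lemma}\label{outer}
The following estimates hold.
\begin{enumerate}
\item $\eta(m,3,d)^2\geq\frac1{4m}$ for all $m\geq1$, and $\eta^2\geq\Theta_1/24$ if $k\le m$.
\item $\eta^2\geq c\min\{1,\Theta_3\}$, and $\eta^2\geq\frac1{4d}$ if $k\geq2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $z$ as above, let $\omega$ be a primitive cube root of unity, and put $u_\ell=\operatorname{Re}(\omega^\ell z)\in\B$ for $\ell=1,2,3$. Since $a_i$ is real, $\la a_i,u_\ell\ra=\operatorname{Re}(\omega^\ell\la z,a_i\ra)$. For some $\ell$, this is at least $|\la z,a_i\ra|/2$. For general $k\le m$, split the points into $\lfloor k/3\rfloor\geq k/5$ groups of size at most $6m/k$, and use three vectors for each group.

(b) There is nothing to prove if $k\le d$. Let $k=d+s$ with $1\le s\le d$. Split $\R^d$ into $s$ orthogonal subspaces of dimensions $1\le d_j\le2d/s$. In each, take the $d_j+1$ vertices of a regular simplex inscribed in the unit sphere; its inradius is $1/d_j$. Every unit vector has a component of length at least $s^{-1/2}$ in one of the subspaces. Hence $\eta^2\geq s/(4d^2)\geq\Theta_3/4$. The choice $s=d$ gives the second assertion, and also the first one for $2d\le k\le3d$.

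For $k\geq3d$, put $n=\min\{d,\lfloor\log_3(k/d)\rfloor\}$ and split $\R^d$ into $\lceil d/n\rceil$ orthogonal subspaces of dimension at most $n$. In each, take a maximal $1$-separated subset of the unit sphere. It has at most $3^n$ points and serves that sphere with margin $1/2$. We have used at most $3^nd\le k$ vectors, and so $\eta^2\geq n/(8d)$.
\end{proof}

To obtain the term $\Theta_2$, we look for a small linear map that sends every $a_i$ outside a simplex. A Gaussian map of the required size may leave many points inside. The next lemma corrects all of them at once. Its use of superharmonicity at a minimizer is modeled on Lieb's separation argument for Coulomb systems (see~\cite[Lemma~25]{Lewin}) and on the maximum principle proofs of complex plank theorems in~\cite{GKP,OM}. We write $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{repair}
Let $q\geq3$, and let $K\subset\R^q$ be a compact set of positive volume. There is a smooth function $V\colon\R^q\to[0,\infty)$ with the following properties.
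\begin{enumerate}
\item For all $a_1,\ldots,a_m\in\mathbb S^{d-1}$ and $G\in\R^{q\times d}$, there is $T\in\R^{q\times d}$ such that
\[
Ta_i\notin K\ \text{ for all }i\in I,\qquad\|T-G\|_{\rm HS}^2\le\sum_{i\in I}V(Ga_i).
\]
\item If $g$ is a standard Gaussian vector in $\R^q$ and $\sigma>0$, then
\[
\E\,V(\sigma g)\le9\sigma^2(2\pi\sigma^2)^{-q/2}\vol K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth compactly supported function $\mu\geq0$ with $\mu>2q$ on $K$ and $\int\mu\le3q\vol K$. Let $p_t(y)=(4\pi t)^{-q/2}e^{-\|y\|^2/(4t)}$ be the heat kernel, and let
\[
V=\int_0^\infty p_t*\mu\,dt
\]
be the Newtonian potential of $\mu$. Since $q\geq3$, it is finite, smooth and nonnegative, and $\Delta V=-\mu$.

(a) The function $\Phi(T)=\|T-G\|^2_{\rm HS}+\sum_{j\in I}V(Ta_j)$ is smooth and coercive. Let $T$ be a minimizer. The inequality $\Phi(T)\le\Phi(G)$ gives the norm estimate. Fix $i\in I$. The function $\varphi(w)=\Phi(T+wa_i^\top)$ on $\R^q$ has a minimum at $0$, and hence
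\[
0\le\Delta\varphi(0)=2q-\sum_{j\in I}\la a_i,a_j\ra^2\mu(Ta_j)\le2q-\mu(Ta_i).
\]
Therefore $Ta_i\notin K$.

(b) The density of $\sigma g$ is $p_{\sigma^2/2}$. By the semigroup property,
\begin{align*}
\E\,V(\sigma g)=\int_{\sigma^2/2}^\infty(p_t*\mu)(0)\,dt
&\le3q\vol K\int_{\sigma^2/2}^\infty(4\pi t)^{-q/2}\,dt\\
&=\frac{3q}{q-2}\,\sigma^2(2\pi\sigma^2)^{-q/2}\vol K.
\end{align*}
It remains to note that $q/(q-2)\le3$.
\end{proof}

\begin{lemma}\label{power}
If $4\le k\le2d$, then $\eta^2\geq N^{-2/(k-1)}/(144d)$.
\end{lemma}

\begin{proof}
Put $q=k-1$, and let $\theta_1,\ldots,\theta_k\in\mathbb S^{q-1}$ be the vertices of a regular simplex. The set $K=\{y\mid\la y,\theta_\ell\ra\le1\text{ for all }\ell\in J\}$ is a regular simplex of inradius $1$. Since $q!\geq\sqrt{2\pi q}\,(q/e)^q$, we have
\[
\vol K=\frac{q^{q/2}(q+1)^{(q+1)/2}}{q!}\le e^q.
\]
Let $a_1,\ldots,a_m$ be unit vectors and put $\sigma=3N^{1/q}$. Let $G$ have independent centered Gaussian entries of variance $\sigma^2$. By Lemma~\ref{repair}(b),
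\[
\E\sum_{i\in I}V(Ga_i)\le9\sigma^2\,\frac mN\Big(\frac{e}{3\sqrt{2\pi}}\Big)^q\le\sigma^2d.
\]
Each $g_\ell=G^\top\theta_\ell/\sigma$ is a standard Gaussian vector in $\R^d$, so $\E\exp(\|g_\ell\|^2/4)=2^{d/2}$. Jensen's inequality and $\log k\le d$ give $\E\max_\ell\|g_\ell\|^2\le4\log(k2^{d/2})\le6d$. Thus some $G$ satisfies
\[
\max_{\ell\in J}\|G^\top\theta_\ell\|^2+\sum_{i\in I}V(Ga_i)\le7\sigma^2d.
\]
Let $T$ be given by Lemma~\ref{repair}(a). Then
\[
\|T^\top\theta_\ell\|^2\le2\|G^\top\theta_\ell\|^2+2\|T-G\|_{\rm HS}^2\le14\sigma^2d,
\]
so the vectors $u_\ell=T^\top\theta_\ell/(4\sigma\sqrt d)$ belong to $\B$. Since $Ta_i\notin K$, they serve every $a_i$ with margin $1/(4\sigma\sqrt d)$.
\end{proof}

The logarithmic factor in $\Theta_2$ matters only when $k$ is large compared with $\log N$.

\begin{lemma}\label{log}
There is an absolute constant $\kappa_0\geq2$ such that $\eta^2\geq\frac16\min\{1,d^{-1}\log\kappa\}$ whenever $\kappa:=k/\log N\geq\kappa_0$.
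\end{lemma}

\begin{proof}
Put $t=(\frac12\log\kappa)^{1/2}$ and $h=t/\sqrt{t^2+2d}$, so that $h^2\geq\frac16\min\{1,d^{-1}\log\kappa\}$. Let $a$ be a unit vector and $g$ a standard Gaussian vector in $\R^d$. For large $\kappa_0$, the event $\la a,g\ra\geq t$ has probability at least $2e^{-t^2}$. Independently, with probability at least $1/2$, the component of $g$ orthogonal to $a$ has squared norm at most $2d$. Hence $\la a,g/\|g\|\ra\geq h$ with probability at least $\kappa^{-1/2}$.

Take $k-3$ independent directions of this kind. For large $\kappa_0$, we have $k-3\geq k/2$ and $2^{\sqrt\kappa/2-1}\geq\kappa$. So the expected number of points $a_i$ not served with margin $h$ is at most
\[
m\exp\Big(-\frac{k}{2\sqrt\kappa}\Big)=mN^{-\sqrt\kappa/2}\le\frac{m}{N\kappa}\le\frac d\kappa.
\]
Fix directions that leave at most $d/\kappa$ such points. If any are left, Lemma~\ref{outer}(a) gives three more vectors that serve them with squared margin $\kappa/(4d)\geq(\log\kappa)/(6d)$.
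\end{proof}

Next, we construct sets that cannot be served with a large margin. Three published results are needed.

\begin{enumerate}[label={\rm(R\arabic*)}]
\item (Nets; \cite{HW} and \cite[Theorem~2.1 and Lemma~3.2.3]{BEHW}.) There is $C_0\geq1$ with the following property. Given a Borel probability measure concentrated on a Borel set $X\subset\R^n$, an integer $p\geq1$ and $\tau\in(0,1)$, some set $D\subset X$ with $|D|\le C_0np^2\tau^{-2}$ meets every intersection of at most $p$ closed half-spaces that has measure at least $\tau$. This is a weak form of the net theorem for a class of VC dimension at most $2(n+1)p\log_2(3p)$.
\item (\v Sid\'ak~\cite{Sidak}.) For a standard Gaussian vector $g$, any vectors $u_\ell$ and $t>0$, the probability that $|\la g,u_\ell\ra|\le t$ for all $\ell\in J$ is at least the product of the $k$ individual probabilities.
\item (Tikhomirov~\cite{Tikh}.) There is $C_1\geq1$ such that, for $d<k\le2d$, a polytope in $\B\subset\R^d$ with at most $k$ vertices contains no ball $\B[0,r]$ with $r>C_1\sqrt{k-d}/d$. Equivalently, for all $u_1,\ldots,u_k\in\B$, some unit vector $\xi$ satisfies $\max_\ell\la\xi,u_\ell\ra\le C_1\sqrt{k-d}/d$.
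\end{enumerate}

\begin{lemma}\label{random}
We have
\[
\eta^2\le C\bigg(\frac km+\frac1d\log\Big(2+\frac k{\log N}\Big)+\frac1d\log\Big(2+\frac kd\Big)\bigg).
\]
\end{lemma}

\begin{proof}
Suppose first that $N\le64C_0^2k^4$. Then $\log(ek)\le C\log(2+k/\log N)$. Choose $a_1,\ldots,a_m$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put $s=\lceil m/k\rceil$. For $I'\subset I$ with $|I'|=s$, let $Y_{I'}=\frac ds\|\sum_{i\in I'}a_i\|^2$. This is a sum of $d$ independent squares $\zeta^2$, where $\zeta$ is a sum of $s$ random signs divided by $\sqrt s$. With an independent standard Gaussian variable $g$, we have
\[
\E\,e^{\zeta^2/4}=\E\,e^{g\zeta/\sqrt2}\le\E\,e^{g^2/4}=\sqrt2.
\]
Since $\binom ms\le(ek)^s$, it follows that $\E\sum_{I'}e^{Y_{I'}/4}\le(ek)^s2^{d/2}$. So for some choice of the points, $Y_{I'}\le4s\log(ek)+2d$ for all $I'$. When $k$ vectors serve these points with margin $\eta$, one of the vectors serves $s$ of them. For the corresponding set $I'$,
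\[
\eta^2\le\Big\|\frac1s\sum_{i\in I'}a_i\Big\|^2=\frac{Y_{I'}}{sd}\le\frac{4\log(ek)}d+\frac{2k}m.
\]

Suppose now that $N>64C_0^2k^4$. Put $L=\min\{d,\frac14\log N\}$ and $t=(2\log(2+2k/L))^{1/2}$. Let $\gamma$ be the standard Gaussian measure on $\R^d$. For any $u_1,\ldots,u_k\in\B$, (R2) shows that $P=\{x\mid\max_\ell\la x,u_\ell\ra\le t\}$ satisfies
\[
\gamma(P)\geq(1-e^{-t^2/2})^k\geq\exp(-2ke^{-t^2/2})\geq e^{-L}.
\]
Let $X=\{x\mid\|x\|>e^{-3}\sqrt d\}$. Since $\vol\B[0,\sqrt d]\le(2\pi e)^{d/2}$, we have $\gamma(\R^d\setminus X)\le e^{-2d}$. Hence $\gamma(P\cap X)\geq e^{-L}/2\geq N^{-1/4}/2$. Apply (R1) to $\gamma$ conditioned on $X$. We obtain a set $D\subset X$ that meets every such $P$, with
\[
|D|\le4C_0dk^2N^{1/2}\le dN/2\le m.
\]
Normalizing the points of $D$ gives $\eta\le e^3t/\sqrt d$, which implies the assertion.
\end{proof}

When $m/d$ is very large, we need a finer construction. We use the net theorem only at a bounded scale and translate the resulting net along a large sphere. This avoids the loss of a factor $\log m$ in the number of points.

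\begin{lemma}\label{twoscale}
There is $C_2\geq1$ such that, for all integers $2\le n\le k\le2n$ and all $\lambda\geq4$, there is a set $E\subset\mathbb S^{n-1}$ with $|E|\le(C_2\lambda)^{n-1}$ and the following property. If $w_1,\ldots,w_k,z\in\R^n$ satisfy
\[
\sum_{\ell\in J}\|w_\ell\|^2\le k,\qquad\|z\|=\lambda\sqrt n,\qquad\max_{\ell\in J}\la z,w_\ell\ra\le1,
\]
then $\max_{\ell}\la a,w_\ell\ra\le4/(\lambda\sqrt n)$ for some $a\in E$.
\end{lemma}

\begin{proof}
Put $\tau=\frac12\,576^{-n}$. Let $D\subset\B[0,2\sqrt n]$ be given by (R1) for the uniform measure on this ball and $p=2k$. Then $|D|\le C^n$. Let $Z$ be a maximal $\sqrt n$-separated subset of the sphere $\lambda\sqrt n\,\mathbb S^{n-1}$. The open balls of radius $\sqrt n/2$ about its points are disjoint and lie in a spherical shell, so
\[
|Z|\le(2\lambda+1)^n-(2\lambda-1)^n\le2n(3\lambda)^{n-1}.
\]
All points of $Z+D$ have norm at least $\lambda\sqrt n/2$. Let $E$ consist of their normalizations. Since $n\geq2$, it has the required size.

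Given the vectors $w_\ell$, put $Q=\{y\mid|\la y,w_\ell\ra|\le1\text{ for all }\ell\in J\}$. We claim that
\begin{equation}\label{volume}
\vol\big(Q\cap\B[0,\sqrt n]\big)\geq\tau\vol\B[0,2\sqrt n].
\end{equation}
We use a pigeonhole argument familiar from discrepancy theory~\cite{Spencer}. Let $y$ be uniform in $\B[0,\sqrt n/2]$. Then $\E\la y,w_\ell\ra^2\le\|w_\ell\|^2/4$, so $\E\sum_\ell|\la y,w_\ell\ra|\le k/2$. Hence, with probability at least $1/2$, the integer vector $(\lfloor\la y,w_\ell\ra\rfloor)_{\ell\in J}$ has $\ell_1$-norm at most $2k$. The number of such integer vectors is at most $4^k\sum_{\zeta\in\mathbb Z^k}2^{-\|\zeta\|_1}=12^k$. So one value is taken on a set $Y\subset\B[0,\sqrt n/2]$ with
\[
\vol Y\geq\tfrac12\,12^{-k}\vol\B[0,\sqrt n/2]\geq\tau\vol\B[0,2\sqrt n].
\]
For $y_0\in Y$, we have $Y-y_0\subset Q\cap\B[0,\sqrt n]$. This proves~\eqref{volume}.

Choose $z'\in Z$ with $\|z-z'\|\le\sqrt n$. By~\eqref{volume}, the polyhedron $z-z'+Q$ occupies at least a fraction $\tau$ of $\B[0,2\sqrt n]$. It therefore contains some $y\in D$. Then $z'+y\in z+Q$, so $\la z'+y,w_\ell\ra\le2$ for all $\ell$. The point $a=(z'+y)/\|z'+y\|$ has the required property.
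\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $m>k\geq3$ and $d\geq1$,
\[
c\min\{1,\Theta_1+\Theta_2+\Theta_3\}\le\delta(m,k,d)\le C\min\{1,\Theta_1+\Theta_2+\Theta_3\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{reduction}, we may replace $\delta(m,k,d)$ by $\eta^2$.

\emph{The lower bound.} In view of Lemma~\ref{outer}, it remains to show that $\eta^2\geq c\min\{1,\Theta_2\}$. If $\kappa=k/\log N\geq\kappa_0$, then $\Theta_2\le2d^{-1}\log\kappa$, and Lemma~\ref{log} applies. Otherwise, $\Theta_2\le CN^{-2/(k-1)}/d$. For $k=3$, this is at most $C/m$, and Lemma~\ref{outer}(a) applies. For $4\le k\le2d$ we use Lemma~\ref{power}, and for $k>2d$ we use Lemma~\ref{outer}(b).

\emph{The upper bound.} Since $\eta\le1$, it suffices to prove that $\eta^2\le C(\Theta_1+\Theta_2+\Theta_3)$. Put
\[
\lambda_0=C_2^{-1}(m/d)^{1/(k-1)},\qquad c_0=(4C_1)^{-2}.
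\]
If $\lambda_0<4$, then $N\le2+(4C_2)^{k-1}$, so $N^{-2/(k-1)}\geq c$. Thus $\Theta_2\geq cd^{-1}\log(2+k/\log N)$, and in particular $\Theta_2\geq c/d$. Since $\log(2+k/d)\le\log3+\log_+(k/d)$, the bound follows from Lemma~\ref{random}.

From now on, let $\lambda_0\geq4$. Then $m/d\geq4^{k-1}$ and $N\le2m/d$, so
\begin{equation}\label{lambda}
\log N\geq\frac k2\qquad\text{and}\qquad\frac1{\lambda_0^2d}\le C\Theta_2.
\end{equation}

\emph{Case 1: $k\le d$.} Take $b=\lfloor d/k\rfloor$ mutually orthogonal subspaces of dimension $k$. In each, place a copy of the set $E$ from Lemma~\ref{twoscale} with $n=k$ and $\lambda=\lambda_0$. This gives at most $bm/d\le m$ unit vectors.

Let $u_1,\ldots,u_k\in\B$. For one of the subspaces, say $H$, the orthogonal projection $P_H$ satisfies $\sum_\ell\|P_Hu_\ell\|^2\le k/b$. Put $w_\ell=\sqrt b\,P_Hu_\ell$. Choose $z\in H$ of norm $\lambda_0\sqrt k$ orthogonal to $w_1,\ldots,w_{k-1}$, with its sign chosen so that $\la z,w_k\ra\le0$. By the lemma, one of our points $a\in H$ satisfies $\max_\ell\la a,u_\ell\ra\le4/(\lambda_0\sqrt{kb})$. Since $kb\geq d/2$, we obtain $\eta^2\le32/(\lambda_0^2d)\le C\Theta_2$.

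\emph{Case 2: $d<k\le(1+c_0)d$.} Put
\[
\lambda=\min\bigg\{\lambda_0,\ \frac1{C_1}\sqrt{\frac d{k-d}}\bigg\}\geq4,
\]
and take $E$ from Lemma~\ref{twoscale} with $n=d$. Then $|E|\le(C_2\lambda_0)^{k-1}\le m$. Given $u_1,\ldots,u_k\in\B$, take $\xi$ from (R3). The lemma applies to $w_\ell=u_\ell$ and $z=\lambda\sqrt d\,\xi$. Together with~\eqref{lambda}, it gives
\[
\eta^2\le\frac{16}{\lambda^2d}\le\frac{16}{\lambda_0^2d}+16C_1^2\,\frac{k-d}{d^2}\le C(\Theta_2+\Theta_3).
\]

\emph{Case 3: $k>(1+c_0)d$.} Here $\log(2+k/d)\le C\log(k/d)$. By~\eqref{lambda}, we also have $\log(2+k/\log N)\le\log4\le C\log(k/d)$. Lemma~\ref{random} gives $\eta^2\le C(\Theta_1+\Theta_3)$.
\end{proof}

Two special cases have a simpler form.

\begin{corollary}\label{special}
Let $m>k\geq3$.
\begin{enumerate}
\item In every dimension, $\delta(m,k,d)\geq\frac{k}{48m}$. If $d\geq m$, then also $\delta(m,k,d)\le\frac km$.
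\item If $k\le d\le m$, then $\delta(m,k,d)$ has order $d^{-1}(d/m)^{2/(k-1)}$, with constants depending only on $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first bound follows from Lemmas~\ref{reduction} and~\ref{outer}(a). For the second, take orthonormal vectors $a_i$. One $u_\ell$ must serve at least $m/k$ of them, so $\eta^2\le k/m$. In (b), we have $N\asymp m/d$, $\Theta_3=0$ and $\Theta_1\le kd^{-1}(d/m)^{2/(k-1)}$. The logarithm in $\Theta_2$ lies between $\log2$ and $\log(2+k)$, so Theorem~\ref{main} gives the assertion.
\end{proof}

The theorem carries over to other gauges. Recall that $F'$ is a \emph{summand} of $F$ if $F=F'+M$ for some compact convex set $M$. If the boundary of $F$ is of class $C^2$ with positive curvature, then by Blaschke's rolling theorem a small ball is a summand of $F$, and $F$ is a summand of a large ball; see~\cite[Section~3.2]{Schneider}.

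\begin{corollary}\label{gauges}
Suppose that $r_0\B\subset F\subset R_0\B$, that $r\B$ is a summand of $F$, and that $F$ is a summand of $R\B$, where all four radii are positive. Then, for all $m>k\geq2$,
\[
\frac r{R_0}\,\delta(m,k,d)\le\delta^F(m,k,d)\le\frac R{r_0}\,\delta(m,k,d).
\]
In particular, \eqref{formula} holds for $\delta^F$ with constants depending only on $r/R_0$ and $R/r_0$.
\end{corollary}

\begin{proof}
The quantity $\delta^F$ does not change when $F$ is dilated. So both inequalities follow from this statement about two gauges: if $F=F'+M$ and $\tau F\subset F'$ with $\tau>0$, then $\delta^F\geq\tau\delta'$, where $\delta'=\delta^{F'}$. Note that $\tau\le1$, by comparison of volumes.

Let $v_1^F(A)=1$, and let $x$ be an optimal center. Write $x-a_i=b_i+y_i$ with $b_i\in F'$ and $y_i\in M$. The set of the points $-b_i$ has $v_1^{F'}\le1$. Hence there are $z_1,\ldots,z_k$ such that for each $i$ we have $z_\ell+b_i\in(1-\delta')F'$ for some $\ell$. Then $x+z_\ell-a_i\in W:=(1-\delta')F'+M$. Since $W+\tau\delta'F\subset F'+M=F$, comparing support functions gives $W\subset(1-\tau\delta')F$. Thus $v_k^F(A)\le1-\tau\delta'$.
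\end{proof}

Some assumption on $F$ is necessary, as the following version of~\cite[Example~2.9]{LNSY} shows.

\begin{example}
Let $F=[-1,1]^d$ and $k<2^d$, and let $A$ consist of $k+1$ vertices of $F$. Any two of them are at $\rho_F$-distance $2$, so $v_k^F(A)=v_1^F(A)=1$. Hence $\delta^F(m,k,d)=0$ for all $m>k$.
\end{example}

\section{Conclusions}

We have replaced the strict inequality $v_2<v_1$, which underlies the compactness of $S_2$, by estimates of the correct order for every number of centers, number of demand points and dimension. We have also described the sets of indices with compact solution sets for smooth gauges. Two questions about constants remain open. For $k\geq3$, Theorem~\ref{main} determines $\delta(m,k,d)$ only up to absolute factors. For $k=2$, $d\geq2$ and even $m\geq4$, Theorem~\ref{two} places it between $1-\cos\frac\pi{2m}$ and $1-\cos\frac\pi{2(m-1)}$, but does not give its exact value.

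\end{document}
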